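# Exact oracle inequalities for empirical Bayes block shrinkage with data-driven blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a vector observed in Gaussian white noise of known level by splitting it into blocks and fitting a normal prior to each block. The blocks are chosen by penalised marginal likelihood, conditioned on half of the information in the data. Suppose that the penalty is a sufficiently large multiple of a code length which is subadditive under common refinement. We prove that, for every signal, the estimator attains the loss of the ideal blockwise affine rule with leading constant exactly one, up to a remainder proportional to the penalty. On any connected graph this is achieved in polynomial time, with a remainder of minimax order. A variant attains the ideal loss on all subsets of the graph simultaneously, up to a multiple of the boundary size times $\log n$. The ordinary marginal likelihood has leading constant tending to one when the penalty factor dominates the logarithm of the signal size, and can fail when it is a small multiple of that logarithm.

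*Key words:* Block shrinkage, Marginal likelihood, Sharp oracle inequality, Graph cuts, Adaptivity

## 1. Introduction

Suppose that we observe

$$x_i=w_i+\sigma z_i,\qquad i=1,\ldots,n, \tag{1}$$

where $n\ge2$, $\sigma$ is known and the $z_i$ are independent standard normal variables. The aim is to recover $\mathbf w$ under squared error loss. The $w_i$ may be the wavelet coefficients of a regression function, the pixels of an image, or effects attached to the vertices of a network.

Shrinking coefficients in blocks is a well established way to borrow strength between neighbours. Hall et al. (1999) and Cai (1999) used blocks of prescribed length, and Abramovich et al. (2002) and Wang and Wood (2006) developed Bayesian versions. Cai and Zhou (2009) selected a length and a threshold for each resolution level by Stein's unbiased risk estimate.

Wang and Walker (2010) proposed an empirical Bayes alternative: give each block a normal prior, fit its variance by marginal likelihood, and select the blocks by penalising the same likelihood. Their aim was to attain the risk of the ideal choice of blocks. Their results leave this unsettled. The penalty in their criterion increases with the block length, while the maximised likelihood can only improve when a block is split, so the criterion as printed is always minimised at length one. Also, the rate they state for Besov classes with $p<2$ is that of linear estimators, which is slower than the minimax rate (Donoho and Johnstone, 1998).

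There are two reasons to doubt that a procedure of this kind can be exact. First, the marginal likelihood does not estimate the risk, and it can choose poor hyperparameters when the prior is wrong (Wahba, 1985; Ghosh et al., 2025). Second, selecting one member of a general family cannot give both leading constant one and the optimal remainder (Rigollet and Tsybakov, 2012, Theorem 2.1). The usual remedy is to average, by exponential weights (Leung and Barron, 2006; Dalalyan and Salmon, 2012) or by $Q$-aggregation (Dai et al., 2014; Bellec, 2018). Here that means averaging over exponentially many partitions, and we know of no polynomial-time implementation on general graphs.

The closest computable result is due to Fan and Guan (2018), who fitted piecewise constant signals by graph cuts. They obtained an oracle inequality with leading constant $1+\eta$, and the optimal rate when the boundary size is known.

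We show that both obstacles can be overcome for block priors. With a conditional form of the marginal likelihood and a large enough subadditive penalty, selection has leading constant one for every signal. On graphs this improves the bounds of Fan and Guan in three respects: the leading constant is one, the optimal remainder is attained without knowing the boundary size, and the oracle may use any affine shrinkage rule on each block.

The proof compares the selected partition with its common refinement with the oracle's partition. It is related to the use of an enlarged model in Audibert's (2007) star estimator, and to the transfer of optimality between losses in Gopalan et al. (2022). A similar subadditivity condition appears in Belitser and Nurushev (2019).

Section 2 describes the procedure and Section 3 states its properties. The algorithms are given in Section 4, and Section 5 concludes. All proofs are in the Appendix.

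## 2. The model

We take $\sigma=1$ except in Corollary 1. The general case follows by rescaling.

### *2.1. Partitions and their complexity*

For a partition $P$ of $\{1,\ldots,n\}$, let $|P|$ be its number of blocks. The common refinement $P\vee P'$ consists of the non-empty intersections of a block of $P$ with a block of $P'$.

A *code length* is a function $c$ on partitions, possibly infinite but not identically so, with $c(P)\ge|P|$ and $\sum_Pe^{-c(P)}\le1$. A function $c\not\equiv\infty$ is an *admissible complexity* if

$$c(P\vee P')\le c(P)+c(P') \tag{2}$$

and, for some finite set of code lengths $c_j$ and probabilities $\pi_j>0$,

$$c(P)\ge\sum_j\pi_j\min\{c_j(R):R\text{ refines }P\}. \tag{3}$$

In particular, any code length satisfying (2) is admissible. There are two main examples.

*Dyadic blocks.* Let $n=2^J$. Put $c(P)=2|P|$ if all blocks are dyadic intervals, and $c(P)=\infty$ otherwise. There are at most $4^{k-1}$ such partitions with $k$ blocks, so this is a code length. Every block of $P\vee P'$ is a block of $P$ or of $P'$, which gives (2). The same holds if a single block length is required within each wavelet level.

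*Regions of a graph.* Let $\{1,\ldots,n\}$ be the vertex set of a connected graph. Let $r_e\le1$ be the effective resistance of the edge $e$, which is the probability that a uniform spanning tree $T$ contains $e$. Write $r(F)=\sum_{e\in F}r_e$. Let $\partial U$ be the set of edges leaving a vertex set $U$, and $\partial P$ the set of edges joining different blocks. For every partition define

$$s(P)=r(\partial P),\qquad c(P)=2+2h(s(P)),\qquad h(s)=s\log(en/s), \tag{4}$$

with $h(0)=0$. On a path, $s(P)$ counts the change points. In general $1\le s(P)\le n-1$ unless $P$ has only one block.

The function $h$ is concave and increasing on $[0,n]$, so (2) holds. For (3) we average over spanning trees, following Fan and Guan (2018). Give length $2+2h(k)$ to a partition obtained by deleting $k$ edges of $T$. This is a code length because $\binom{n-1}{k}\le e^{h(k)}$ and $h(k)\ge k$. Deleting $T\cap\partial P$ produces a refinement of $P$, and $\mathrm E|T\cap\partial P|=s(P)$. Jensen's inequality now gives (3).

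### *2.2. Bayesian block estimator*

On a block $B$ we use the working prior under which the $w_i$ are independent $N(\mu_B,\tau_B^2)$, with $\mu_B\in\mathbb M$. Either $\mathbb M=\{0\}$, the *centred case* of Wang and Walker, or $\mathbb M=\mathbb R$, the *free case*. The results cover both cases unless stated otherwise, and $\mathbf w$ is always a fixed vector.

Let $\bar x_B$ be zero in the centred case and the block average in the free case, and define $\bar w_B$ likewise. Put

$$S_B=\frac1{|B|}\sum_{i\in B}(x_i-\bar x_B)^2,\qquad v_B=\frac1{|B|}\sum_{i\in B}(w_i-\bar w_B)^2 .$$

The marginal likelihood is maximised at $\mu_B=\bar x_B$ and $\tau_B^2=(S_B-1)_+$. The resulting posterior mean is

$$\widehat w_i(P)=x_i-u_B(x_i-\bar x_B),\qquad u_B=\frac1{\max(1,S_B)},\qquad i\in B\in P. \tag{5}$$

More generally, a *rule* is a pair $(u,m)\in[0,1]\times\mathbb M$, which estimates $w_i$ by $(1-u)x_i+m$. The prior $N(\mu,\tau^2)$ corresponds to $u=1/(1+\tau^2)$ and $m=u\mu$. Our benchmark is the *ideal loss*

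$$L^*(P)=\sum_{B\in P}L_B^*,\qquad L_B^*=\min_{(u,m)}\sum_{i\in B}\{(1-u)x_i+m-w_i\}^2 .$$

This oracle sees both $\mathbf w$ and $\mathbf x$. Its expected loss is therefore at most the *ideal risk*, which is the risk of the best non-random rules:

$$\rho(P)=\sum_{B\in P}\frac{|B|v_B}{1+v_B}.$$

### *2.3. The penalised adaptive procedure*

Let $x_i'=x_i+z_i'$, where the $z_i'$ are further independent standard normal variables. If $x_i$ is regarded as a sample average, then $x_i'$ plays the part of the average over half of the sample. We score a prior by the marginal density of $x_i$ given $x_i'$. Conditioning on a training sample is familiar from intrinsic Bayes factors (Berger and Pericchi, 1996) and Bayesian cross-validation (Fong and Holmes, 2020).

The marginal laws of $x_i$ and $x_i'$ are $N(\mu,1+\tau^2)$ and $N(\mu,2+\tau^2)$. Hence minus twice the conditional log-likelihood, averaged over $z_i'$, equals a constant plus

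$$\ell(x_i;u,m)=\frac{(ux_i-m)^2-u}{1+u}-\log(1+u). \tag{6}$$

No randomisation remains, and we use (6) for $u=0$ as well. On each block this score is minimised by the rule in (5); see Lemma 1. Its minimum on $P$ is

$$\Lambda(P)=\sum_{B\in P}|B|\,\varphi(S_B),\qquad \varphi(S)=\begin{cases}-\log(1+1/S),&S\ge1,\\ (S-1)/2-\log2,&S<1.\end{cases}$$

We choose the blocks by minimising

$$\Lambda(P)+\lambda c(P). \tag{7}$$

Exact minimisation is not needed. Call $\widehat P$ *stable* if, for every $P$,

$$\Lambda(\widehat P)\le\Lambda(\widehat P\vee P)+3\lambda c(P),\qquad \Lambda(\widehat P)+\lambda c(\widehat P)\le\Lambda(P)+3\lambda c(P). \tag{8}$$

By (2), every minimiser of (7) is stable.

## 3. Theoretical properties

Below, $Z$ is a random variable determined by $\mathbf z$, $\mathbf w$ and the complexity, with $\mathrm Ee^Z\le1$. Thus $\mathrm EZ\le0$ and $\Pr(Z>t)\le e^{-t}$. The numerical constants have not been optimised.

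**Theorem 1.** *Let $c$ be admissible, $\lambda\ge560$ and $\widehat P$ stable. Then, for every $\mathbf w\in\mathbb R^n$,*

$$\|\widehat{\mathbf w}(\widehat P)-\mathbf w\|^2\le\min_P\{L^*(P)+18\lambda c(P)\}+140Z .$$

*In particular,*

$$\mathrm E\|\widehat{\mathbf w}(\widehat P)-\mathbf w\|^2\le\min_P\{\rho(P)+18\lambda c(P)\}. \tag{9}$$

The remainder does not depend on the size of the signal or on the ideal risk. On graphs it can be attained in polynomial time, and its order cannot be improved. Running times count arithmetic operations, comparisons and evaluations of logarithms.

**Theorem 2.** *Consider any connected graph, with the complexity (4).*

*(a) For $\lambda\ge560$, Algorithm B of Section 4 finds a stable partition in time polynomial in $n$. Its estimator satisfies, for all $\mathbf w$ and all $0\le s\le n$,*

$$\mathrm E\|\widehat{\mathbf w}-\mathbf w\|^2-\min_{s(P)\le s}\rho(P)\le36\lambda\{1+s\log(en/s)\}.$$

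*(b) There are absolute constants $c_1>0$ and $n_0$ such that, if $n\ge n_0$ and $4\le s\le n$, every estimator $\widetilde{\mathbf w}$ satisfies*

$$\sup_{\mathbf w}\Big\{\mathrm E\|\widetilde{\mathbf w}-\mathbf w\|^2-\min_{s(P)\le s}\rho(P)\Big\}\ge c_1s\log(en/s).$$

In the free case $\rho(P)\le\sum_B|B|v_B$, which is the error of the best piecewise constant approximation on $P$. This gives the comparison with Fan and Guan (2018) made in the Introduction.

A bound on the total loss allows gains in one region to conceal damage in another. The next result controls every region separately. It is analogous to the adaptive regret bounds on time intervals of Hazan and Seshadhri (2009).

**Theorem 3.** *On any connected graph, let $\lambda\ge560$, and let $\widehat{\mathbf w}$ apply the rules returned by the polynomial-time Algorithm A with edge weights $\kappa_e=2\lambda r_e\log(en)$. Then, for every $\mathbf w$ and simultaneously for all non-empty $U\subseteq\{1,\ldots,n\}$,*

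$$\sum_{i\in U}(\widehat w_i-w_i)^2\le L_U^*+13\lambda\,r(\partial U)\log(en)+600+140Z .$$

On a path, for example, take $\lambda=560$. With probability at least $1-1/n$, the loss on every interval is within $O(\log n)$ of that of the best rule for the interval. The set $U$ may be chosen after seeing the data.

We next consider the ordinary marginal likelihood. Up to a constant, minus twice its maximised logarithm is $\Lambda_0(P)=\sum_B|B|\varphi_0(S_B)$, where $\varphi_0(S)=\log S$ for $S\ge1$ and $\varphi_0(S)=S-1$ otherwise.

**Theorem 4.** *Let $\widehat{\mathbf w}_0$ be the estimator (5) on a partition minimising $\Lambda_0+\lambda c$.*

*(a) If $c$ is admissible and $\lambda\ge1440$, then for every $\mathbf w$ and $P$,*

$$\mathrm E\|\widehat{\mathbf w}_0-\mathbf w\|^2\le\Big[1+\frac{7280}{\lambda}\big\{1+\log(1+\|\mathbf w\|_\infty^2)\big\}\Big]\rho(P)+5\lambda c(P).$$

*(b) Take dyadic blocks in the centred case. There are absolute constants $c_2>0$ and $H_0$ with the following property. If $H\ge\max(H_0,n)$ and $0\le\lambda\le(\log H)/5$, then some $\mathbf w$ with $\|\mathbf w\|_\infty=H$ has*

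$$\mathrm E\|\widehat{\mathbf w}_0-\mathbf w\|^2\ge(1+c_2)n .$$

The partition with one block has $\rho\le n$ and $c=2$. Part (b) therefore shows that the ordinary likelihood does not satisfy (9) for any fixed $\lambda$, and that the logarithm in part (a) is needed.

Finally, consider the wavelet sequence model $x_i=w_i+n^{-1/2}z_i$, $i\ge1$, with $n=2^J$. Here $w_1$ is the scaling coefficient and $\mathbf w_{[j]}=(w_i:2^j<i\le2^{j+1})$ is level $j\ge0$. The Besov body $b^\alpha_{p,q}(M)$ is defined by

$$|w_1|^q+\sum_{j\ge0}\big(2^{j(\alpha+1/2-1/p)}\|\mathbf w_{[j]}\|_p\big)^q\le M^q,$$

with the usual change for $q=\infty$. Apply (5) and (7), with dyadic blocks and a fixed $\lambda\ge560$, to the first $n$ standardised coefficients. Estimate the remaining coefficients by zero.

**Corollary 1.** *Let $\alpha>0$, $0<p,q\le\infty$ and $\alpha-(1/p-1/2)_+\ge\alpha/(2\alpha+1)$. Then the maximum risk over $b^\alpha_{p,q}(M)$ has the minimax order $n^{-2\alpha/(2\alpha+1)}$. For $p=q=2$ it exceeds the linear minimax risk by at most $O(n^{-1}\log n)$, and so it is asymptotically exactly minimax.*

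These minimax properties are known for other estimators, notably that of Zhang (2005). The corollary establishes them for normal block priors, including $p<2$, with no point mass mixture and with $O(n)$ computation.

## 4. Computation

For dyadic blocks, (7) is minimised by the usual pruning recursion (Donoho, 1997). The optimal cost of an interval $B$ is the smaller of $|B|\varphi(S_B)+2\lambda$ and the sum of the optimal costs of its two halves. This takes $O(n)$ operations.

For graphs, a *labelling* $a$ assigns a rule $a_i$ to each vertex, and $\partial a$ is the set of edges whose ends have different rules. We use the finite set $\Gamma$ of rules with $u\in\{0,1/n,\ldots,1\}$ and with $m$ as follows. In the centred case $m=0$. In the free case $m=ux_i+j/n$, for some $1\le i\le n$ and some integer $|j|\le n$.

An *expansion* gives one rule from $\Gamma$ to an arbitrary set of vertices and leaves the other vertices unchanged. For edge weights $\kappa_e\ge0$, consider the energy

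$$\sum_i\ell(x_i;a_i)+\kappa(\partial a). \tag{10}$$

For each rule, the expansion of least energy is found by one minimum cut computation (Boykov et al., 2001).

**Algorithm A.** Start from the constant labelling $(0,0)$. While some expansion lowers (10) by more than $1/n$, perform it. Return the labelling and its partition into level sets.

The penalty in (4) is concave in the boundary size. We handle it through its tangent lines, and obtain the first inequality in (8) by also trying moves in which existing boundaries are free.

**Algorithm B.** Start with $\widehat P$ equal to the one-block partition. For each $k=1,\ldots,\lceil\log n\rceil$ and each $F\in\{\emptyset,\partial\widehat P\}$, run Algorithm A with

$$\kappa_e=2\lambda k\,r_e\,1\{e\notin F\}.$$

If one of the resulting partitions improves the value of (7) at $\widehat P$ by more than one, replace $\widehat P$ by it and repeat. Otherwise return $\widehat P$.

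## 5. Conclusion

Blocks selected by a penalised conditional marginal likelihood attain the ideal blockwise affine loss with leading constant one, whether or not the normal priors describe the signal. Two facts account for this. Two partitions can be combined at the sum of their costs, and the gain in the criterion from splitting a block is comparable to the gain in Stein's risk estimate. The ordinary likelihood satisfies only one side of this comparison.

The results assume Gaussian noise of known level. Their benchmark differs from the nonlinear block thresholding oracle of Cai and Zhou (2009). The penalty constants are conservative, and we have not studied their practical calibration.

## A. Appendix

### *A.1. Three lemmas*

Define

$$q(x;u,m)=(ux-m)^2-2u,\qquad \ell^0(x;u,m)=\frac{(ux-m)^2}{u}-\log u-1\quad(u>0).$$

The first is Stein's unbiased risk estimate minus one. The second is the ordinary likelihood score, whose minimum on $P$ is $\Lambda_0(P)$. A subscript $B$ denotes summation over $i\in B$, and a star denotes the minimum over single rules.

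For a labelling $a=(u_i,m_i)_i$, write $\widehat w_i(a)=(1-u_i)x_i+m_i$ and $L_U(a)=\sum_{i\in U}\{\widehat w_i(a)-w_i\}^2$.

**Lemma 1.** *The rule $\gamma_B=(u_B,u_B\bar x_B)$ minimises $q_B$, $\ell_B$ and $\ell_B^0$. For every rule $\gamma$,*

$$\tfrac38\{q_B(\gamma)-q_B^*\}\le\ell_B(\gamma)-\ell_B^*\le q_B(\gamma)-q_B^*, \tag{11}$$

$$\sum_{i\in B}\{\widehat w_i(\gamma)-\widehat w_i(\gamma_B)\}^2\le q_B(\gamma)-q_B^* . \tag{12}$$

*If $u>0$, then also $q_B(\gamma)-q_B^*\le2\{\ell_B^0(\gamma)-\ell_B^{0*}\}$.*

*Proof.* We have $\sum_B(ux_i-m)^2=|B|(D+u^2S_B)$, where $D=(u\bar x_B-m)^2$. Subtract from $q_B$, $\ell_B$ and $\ell_B^0$ their values at $\gamma_B$ and divide by $|B|$. The results are, respectively,

$$D+\int_{u_B}^u2(S_Bt-1)\,dt,$$

$$\frac D{1+u}+\int_{u_B}^u(S_Bt-1)\frac{2+t}{(1+t)^2}\,dt,\qquad \frac Du+\int_{u_B}^u\frac{S_Bt-1}{t}\,dt .$$

On $[0,1]$ we have $(S_Bt-1)(t-u_B)\ge0$, $\;3/4\le(2+t)/(1+t)^2\le2$ and $1/t\ge1$. This proves every claim except (12). For (12), expand the convex quadratic $q_B$ about its minimiser over the convex set of rules. The linear term is non-negative and the quadratic term is the left side of (12). $\diamond$

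For a set $C$, let $\Pi_C$ be the orthogonal projection of $\mathbb R^C$ onto the span of $\mathbf w_C$ and the constant vector. Put

$$g_C=\|\Pi_C\mathbf z_C\|,\qquad \chi_C=\|(I-\Pi_C)\mathbf z_C\|,\qquad d_C=\chi_C-\sqrt{|C|},$$

and define $\xi_C=g_C^2+4d_C^2$ and $W(R)=\sum_{C\in R}\xi_C$.

**Lemma 2.** *For admissible $c$ there is a variable $Z$ with $\mathrm Ee^Z\le1$ such that every partition $R$ has a refinement $R'$ with $W(R')\le80c(R)+40Z$.*

*Proof.* The variables $g_C$ and $\chi_C$ are independent, and $g_C^2$ is chi-squared with at most two degrees of freedom. Since $\chi_C$ is a 1-Lipschitz function of $\mathbf z$, Gaussian concentration shows that $Y=\chi_C-\mathrm E\chi_C$ satisfies $\mathrm Ee^{tY}\le e^{t^2/2}$. Hence $\mathrm EY^2\le1$ and $\mathrm Ee^{Y^2/5}\le(3/5)^{-1/2}$.

It follows that $|C|-3\le(\mathrm E\chi_C)^2\le|C|$, so $d_C^2\le2Y^2+6$. Therefore

$$\mathrm Ee^{\xi_C/40}\le\tfrac{20}{19}\,(3/5)^{-1/2}e^{3/5}<e .$$

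By independence of the blocks, $\mathrm Ee^{W(R)/40}\le e^{|R|}$. For the code lengths in (3), set

$$Z_j=\log\sum_R\exp\{W(R)/40-2c_j(R)\},\qquad Z=\sum_j\pi_jZ_j .$$

Then $\mathrm Ee^{Z_j}\le1$, and $\mathrm Ee^Z\le1$ by convexity. Given $R$, let $R_j$ minimise $c_j$ among its refinements. We have $W(R_j)\le80c_j(R_j)+40Z_j$. Averaging over $j$ and using (3) shows that one of the $R_j$ has the required property. $\diamond$

For a labelling $a$ that is constant on the blocks of $R$, let $e_R(a)=\sum_{C\in R}\{q_C(a)-q_C^*\}\ge0$.

**Lemma 3.** *Let $R$ be a partition of a set $U$, let $R'$ refine $R$, and let the labellings $a,b$ be constant on the blocks of $R$. Then*

$$L_U(a)-L_U(b)\le2e_R(a)-\tfrac12e_R(b)+\tfrac72W(R').$$

*Proof.* Expanding the square gives

$$L_U(a)=\|\mathbf z_U\|^2+q_U(a)-2\sum_{i\in U}\{(u_ix_i-m_i)z_i-u_i\}.$$

On $C\in R'$, the vectors $(u_ix_i-m_i)_i$ for $a$ and $b$ differ by $\boldsymbol\delta=\beta\mathbf x_C-\nu\mathbf 1$. Here $\beta$ is the difference of the two values of $u$, so $|\beta|\le1$. Note that $(I-\Pi_C)\boldsymbol\delta=\beta(I-\Pi_C)\mathbf z_C$, which has norm $|\beta|\chi_C$. Also $\chi_C^2-|C|=2d_C\chi_C-d_C^2$. Consequently

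$$\big|\langle\boldsymbol\delta,\mathbf z_C\rangle-\beta|C|\big|\le\|\Pi_C\boldsymbol\delta\|g_C+2|d_C||\beta|\chi_C+d_C^2\le\|\boldsymbol\delta\|\sqrt{\xi_C}+\xi_C/4 .$$

Write $A=e_R(a)$, $D=e_R(b)$ and $W=W(R')$. By (12), the distance on $U$ between $\widehat{\mathbf w}(a)$ and $\widehat{\mathbf w}(b)$ is at most $\sqrt A+\sqrt D$. Summing over $C$ and applying the Cauchy–Schwarz inequality, we obtain

$$L_U(a)-L_U(b)\le A-D+2(\sqrt A+\sqrt D)\sqrt W+W/2 .$$

Now use $2\sqrt{AW}\le A+W$ and $2\sqrt{DW}\le D/2+2W$. $\diamond$

Lemma 3 holds for every realisation of the noise, so $U$, $R$, $a$ and $b$ may all depend on the data.

### *A.2. Proof of Theorem 1*

Fix $P$ with $c(P)<\infty$ and let $R=\widehat P\vee P$. Let $a$ be the labelling (5) on $\widehat P$, and let $b$ attain $L^*(P)$. By (11) and the first inequality in (8),

$$e_R(a)\le\tfrac83\{\Lambda(\widehat P)-\Lambda(R)\}\le8\lambda c(P).$$

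Refinement cannot increase $\Lambda$. Hence (11) and the second inequality in (8) give

$$e_R(b)\ge\Lambda(P)-\Lambda(R)\ge\Lambda(P)-\Lambda(\widehat P)\ge\lambda c(\widehat P)-3\lambda c(P).$$

By Lemma 2 and (2), some refinement $R'$ of $R$ satisfies

$$W(R')\le80\{c(\widehat P)+c(P)\}+40Z. \tag{13}$$

Lemma 3 now yields

$$\|\widehat{\mathbf w}(\widehat P)-\mathbf w\|^2-L^*(P)\le(17.5\lambda+280)c(P)+(280-\lambda/2)c(\widehat P)+140Z .$$

For $\lambda\ge560$ this is at most $18\lambda c(P)+140Z$. Taking expectations gives (9). $\diamond$

### *A.3. Properties of Algorithm A*

The energy (10) starts at zero and exceeds $-2n$, because $\ell>-2$. There are therefore at most $2n^2$ expansions. Since $|\Gamma|=O(n^3)$, the running time is polynomial in $n$.

We next show that, for every non-empty $U$, some rule $\gamma\in\Gamma$ has $\ell_U(\gamma)\le\ell_U^*+2|U|/n$. Take $u=\lfloor nu_U\rfloor/n$. The first integral in the proof of Lemma 1 vanishes if $S_U\le1$. Otherwise it equals $S_U(u_U-u)^2\le S_Uu_U/n=1/n$.

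In the centred case $D=0$. In the free case some $i\in U$ has $|x_i-\bar x_U|\le\sqrt{S_U}$, so that $u|x_i-\bar x_U|\le1$. A permitted value of $m$ then gives $D\le1/n^2$. The claim follows from (11).

Let $a$ be the returned labelling, and let $F_U$ be the set of edges of $\partial a$ with at least one end in $U$. Giving the rule $\gamma$ to all of $U$ cannot lower the energy by more than $1/n$. Thus

$$\ell_U(a)+\kappa(F_U)\le\ell_U^*+\kappa(\partial U)+3|U|/n\qquad\text{for every non-empty }U. \tag{14}$$

Let $P'$ be the returned partition. Summing (14) over the blocks of any partition $P^\circ$ gives a form of the approximation bound of Boykov et al. (2001):

$$\Lambda(P')+\kappa(\partial P')\le\Lambda(P^\circ)+2\kappa(\partial P^\circ)+3. \tag{15}$$

### *A.4. Proof of Theorem 2*

(a) We have $-2n\le\Lambda\le0$, and the initial partition has the least complexity. Hence Algorithm B makes at most $2n$ replacements and runs in polynomial time. Let $\widehat P$ be its output and fix $P$.

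For all $k$ and $s$, the tangent inequality $h(s)\le ks+ne^{-k}$ holds. Choose $k=\lceil\log(n/s(P))\rceil$ if $s(P)\ge1$, and $k=\lceil\log n\rceil$ if $s(P)=0$. Then

$$2ks(P)+ne^{-k}\le3h(s(P))+1 .$$

Take $(F,P^\circ)$ to be either $(\emptyset,P)$ or $(\partial\widehat P,\widehat P\vee P)$. In both cases $r(\partial P^\circ\setminus F)\le s(P)$. Let $P'$ be the candidate computed for $(k,F)$ in the last round. By (15),

$$\begin{aligned}\Lambda(P')+2\lambda h\big(r(\partial P'\setminus F)\big)&\le\Lambda(P^\circ)+2\lambda\{2ks(P)+ne^{-k}\}+3\\&\le\Lambda(P^\circ)+3\lambda c(P)-4\lambda+3 .\end{aligned}$$

Since the algorithm stopped,

$$\Lambda(\widehat P)+\lambda c(\widehat P)\le\Lambda(P')+\lambda c(P')+1 .$$

For $F=\emptyset$ these displays give the second inequality in (8). For $F=\partial\widehat P$ we have $c(P')\le c(\widehat P)+2h(r(\partial P'\setminus F))$, and they give the first. Thus $\widehat P$ is stable, and the risk bound follows from (9).

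(b) The sum of $r(\partial\{i\})$ over all vertices is $2(n-1)$. Hence there are $N\ge n/2$ vertices with $r(\partial\{i\})\le4$. Suppose that $\mathbf w$ is supported on at most $k$ of them. Making these singletons and putting all other vertices in one block gives $s(P)\le4k$ and $\rho(P)\le k$.

For $1\le k\le N$, the minimax risk over $k$-sparse vectors in $\mathbb R^N$ is at least $c_0k\log(eN/k)$, with $c_0>0$ absolute (Birgé and Massart, 2001). Fix $\epsilon\le1/4$ such that $c_0\log(e/(2\epsilon))\ge2$. For $n\ge1/\epsilon$, take $k=\lfloor\min(s/4,\epsilon n)\rfloor\ge1$. The supremum in the theorem is at least

$$c_0k\log\frac{en}{2k}-k\ge\frac{c_0}2k\log\frac{en}{2k}.$$

Since $\epsilon s/2\le k\le s/4$, the result follows. $\diamond$

### *A.5. Proof of Theorem 3*

Let $a$ be the returned labelling, let $R$ be the partition of $U$ into level sets of $a$, and let the rule $b$ attain $L_U^*$. Let $F$ be the set of edges of $\partial a$ with both ends in $U$.

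Apply (14) to each $C\in R$. An edge of $\partial C\setminus F_C$ must join $C$ to the complement of $U$. Summing over $C$ and using (11), we find

$$e_R(a)\le\tfrac83\{\kappa(\partial U)+3\}.$$

Applying (14) to $U$ itself gives

$$e_R(b)\ge\ell_U(b)-\sum_{C\in R}\ell_C^*\ge\ell_U^*-\ell_U(a)\ge\kappa(F)-\kappa(\partial U)-3 .$$

Extend $R$ by the complement of $U$, if this is non-empty. The resulting partition has boundary size $s=r(F)+r(\partial U)$, and $h(s)\le s\log(en)$ because $s=0$ or $s\ge1$. Apply Lemma 2 with the complexity (4) and discard the blocks outside $U$. This gives a refinement $R'$ of $R$ with

$$W(R')\le160+160\{r(F)+r(\partial U)\}\log(en)+40Z .$$

Insert the three bounds into Lemma 3. The coefficient of $r(F)\log(en)$ is $560-\lambda\le0$. That of $r(\partial U)\log(en)$ is $35\lambda/3+560\le13\lambda$. The remaining terms are at most $600+140Z$. $\diamond$

### *A.6. Proof of Theorem 4*

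(a) Put $I(P)=\sum_{B\in P}|B|\log(1+v_B)$. We first prove that every refinement $R'$ of $P$ satisfies

$$\Lambda_0(P)-\Lambda_0(R')\le13I(P)+9W(R'). \tag{16}$$

Fix $B\in P$. Let $\Delta_B$ be its contribution to the left side, let $W_B$ be its contribution to $W(R')$, and write $v=v_B$. Subtracting $\bar w_B$ from $\mathbf w_B$ and $\mathbf x_B$ changes none of these quantities. We may therefore assume that $\|\mathbf w_B\|^2=|B|v$.

Suppose that $v\ge1$. Since $\|\mathbf z_C\|^2\le2|C|+\xi_C$, we have $\|\mathbf x_B\|^2\le4|B|(1+v)+2W_B$. Use the rule $(1/(1+v),0)$ on $B$, and the bound $\varphi_0\ge-1$ on its sub-blocks. This gives

$$\Delta_B\le\frac{\|\mathbf x_B\|^2}{1+v}+|B|\log(1+v)\le7|B|\log(1+v)+W_B .$$

Suppose that $v<1$. Use the rule $(1,0)$ on $B$, and the elementary inequality $S-1-\varphi_0(S)\le2(\sqrt S-1)_+^2$. Then

$$\Delta_B\le\sum_{C\in R',\,C\subseteq B}|C|\big\{\bar x_C^2+2(\sqrt{S_C}-1)_+^2\big\}.$$

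Both $\sqrt{|C|}\,|\bar x_C|$ and $\sqrt{|C|}(\sqrt{S_C}-1)_+$ are at most $\|\mathbf w_C\|+g_C+|d_C|$. Hence

$$\Delta_B\le9|B|v+9W_B\le13|B|\log(1+v)+9W_B,$$

which proves (16).

Now let $\widehat P$ minimise $\Lambda_0+\lambda c$. Define $R$, $a$, $b$ and $R'$ as in Section A.2, and write $W=W(R')$. Comparing $\widehat P$ with $R$ and using (2) and Lemma 1 gives $e_R(a)\le2\lambda c(P)$. Comparing $\widehat P$ with $P$ and using $\Lambda_0(R')\le\Lambda_0(\widehat P)$ and (16) gives

$$c(\widehat P)\le c(P)+\{13I(P)+9W\}/\lambda .$$

Substitute this into (13). For $\lambda\ge1440$ we obtain

$$W\le320c(P)+2080I(P)/\lambda+80Z .$$

By Lemma 3 and $e_R(b)\ge0$,

$$\|\widehat{\mathbf w}_0-\mathbf w\|^2\le L^*(P)+5\lambda c(P)+7280I(P)/\lambda+280Z .$$

Take expectations. The result follows from $\log(1+v)\le\{1+\log(1+v)\}v/(1+v)$ and $v_B\le\|\mathbf w\|_\infty^2$.

(b) On a singleton, (5) is the rule $x\mapsto(1-x^{-2})_+x$. By Stein's formula its risk at the mean $\mu$ is

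$$1+\mathrm E\big[(x^2-2)1\{|x|\le1\}+3x^{-2}1\{|x|>1\}\big].$$

This exceeds one for all large $\mu$, since the negative term is exponentially small. Fix such a $\mu$ and write the risk there as $1+4c_2$. Let $w_i=\mu$ for odd $i$ and $w_i=H$ for even $i$.

Take $H_0$ large, and consider the event $\max_i|z_i|\le\sqrt H$. On this event, $H/2\le|x_i|\le2H$ for even $i$ and $|x_i|\le2\sqrt H$ for odd $i$. Any dyadic block with $|B|\ge2$ has $S_B\ge H^2/8$. Splitting it into singletons therefore lowers $\Lambda_0$ by at least

$$|B|\big(\tfrac12\log H-\log32\big)>2\lambda|B| .$$

Thus the selected partition consists of singletons.

The event fails with probability at most $2He^{-H/2}$. The singleton estimator has total risk at least $(1+2c_2)n$, and its error at $i$ is at most $|z_i|+1$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $c_2n$ to that risk when $H_0$ is large enough. $\diamond$

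### *A.7. Proof of Corollary 1*

For the rate, Hölder's inequality allows us to assume $p\le2$. Put $\alpha'=\alpha+1/2-1/p>0$. The omitted coefficients contribute $O(n^{-2\alpha'})$, which is $O(n^{-2\alpha/(2\alpha+1)})$ by assumption.

Let $\theta_i=\sqrt n\,w_i$, and choose $j_*\le J$ with $2^{j_*}\asymp n^{1/(2\alpha+1)}$. At level $j=j_*+l$ we have $\|\boldsymbol\theta_{[j]}\|_p^p\le K_l$, where $K_l=O(2^{j_*-lp\alpha'})$.

Form one block from the first $2^{j_*}$ coordinates. In each later level, take the coarsest dyadic partition that isolates all coordinates with $|\theta_i|>1$. There are at most $K_l$ of these, and the level contributes at most $\sum_i\min(\theta_i^2,1)\le K_l$ to $\rho$. For any fixed $0<\eta<1$, its number of blocks is at most

$$1+\sum_{d<j}\min(2^d,K_l)=1+O\big(2^{j\eta}K_l^{1-\eta}\big).$$

Choose $\eta<(1-\eta)p\alpha'$ and sum over $l$. This gives $\rho(P)+|P|=O(2^{j_*}+J)$. The rate follows from (9) after division by $n$.

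For $p=q=2$ the body is an ellipsoid. By Pinsker (1980), its linear minimax risk is asymptotically equal to its minimax risk. The minimax linear weights lie in $[0,1]$, are constant within levels, and vanish beyond the first $O(n^{1/(2\alpha+1)})$ coefficients. Apply (9) to the partition into levels, which has $J+1$ blocks. For large $n$, the risk at every $\mathbf w$ exceeds that of this linear estimator by at most $36\lambda(J+1)/n$. $\diamond$
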